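# The Communication Cost of Contract Negotiation in Two-Objective Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two components that share a game graph and hold private parity objectives can obtain decoupled controllers by negotiating an assume-guarantee contract. We ask whether such a negotiation can take fewer bits than disclosing an objective. We determine its worst-case cost on graphs with $m$ edges and priorities up to $d$, where $5\le d\le m$, in the two-party model with shared randomness and unbounded local computation. If the negotiation must be sound and exactly complete, or must give each component a maximally cooperative local specification, it costs $\Theta(m\log d)$ bits, as disclosure does. If it must be sound but may miss part of the cooperative winning region with small probability, the cost drops to $\Theta(m\log\log d)$. Our protocol works on every game graph, uses $O(\log d)$ rounds and fails with probability at most $2^{-m/\log d}$. All lower bounds hold on graphs of out-degree two.

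## 1 Introduction

*Assume-guarantee contracts* allow the controllers of interacting components to be designed separately [12, 18]. Anand, Nayak and Schmuck [2] develop this approach for *two-objective parity games*, in which two components move on a common finite graph and each has its own parity objective. Their algorithm NEGOTIATE exchanges *permissive templates* [1, 3] until the requests of the two sides are compatible. It is designed to be sound and complete, and to return local specifications that lose no play acceptable to both components.

One motivation given for negotiating is privacy: neither component should have to hand over its specification. However, the messages of a negotiation are computed from the specifications, and it is not clear that they say any less. This paper asks *how much the components must tell each other to reach a contract*. The benchmark is *disclosure*, which takes $O(n\log d)$ bits for $n$ vertices and priorities up to $d$.

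**Example 1.** A shuttle runs on a circular track with sidings that lead to loading bays $u_1,\dots,u_k$ and service stations $c_1,\dots,c_D$. Station $c_t$ offers service of level $t$. The operator privately assigns each bay $u_i$ a revenue class $x_i\le D$. She accepts a routine if some bay that it visits regularly has a revenue class above every service level that it uses regularly. The manufacturer privately assigns each bay a wear class $y_i\le D$. He accepts a routine if some service level that it uses regularly covers the wear class of every bay that it visits regularly.

Both requirements are parity objectives, and they can be met together exactly when $x_i>y_i$ for some $i$. Disclosing either one takes $k\log D$ bits.

To our knowledge, the communication cost of contract negotiation in parity games has not been studied, and no bound better than disclosure was known. For graphs with $m$ edges and $5\le d\le m$, we prove three results.

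(i) *Negotiation can be cheaper than disclosure.* On every game graph, a randomized protocol computes a template contract with $O(m\log\log d)$ bits. The contract is always sound. With probability at least $1-2^{-m/\log d}$, it is realizable from the whole cooperative winning region. On graphs of bounded out-degree, this lowers the cost per vertex from $\log d$ to $O(\log\log d)$.

(ii) *This is optimal in the worst case.* Deciding whether a contract exists takes $\Omega(m\log\log d)$ bits, even with two-sided error.

(iii) *The guarantees sought in [2] cost as much as disclosure in the worst case.* Sound negotiation that is exactly complete takes $\Omega(m\log d)$ bits. So does giving each component its maximally cooperative specification, even with constant error.

The main contribution is (i). It bounds communication only, and one of its local steps takes exponential time. Its contract is in general not maximally cooperative, in line with (iii). The next example shows where the saving comes from.

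**Example 2.** In Example 1, let the operator reveal all $x_i$ bit by bit, starting with the most significant bits. The manufacturer tells her to drop bay $u_i$ once $x_i$ has departed from $y_i$. Until then he can predict every bit she sends about $u_i$. All he learns is the position of the first difference, which is worth about $\log\log D$ bits. She can therefore replace each message by a short hash.

In a general graph, a priority of one player has no counterpart to be compared with. Whether it matters depends on nested strongly connected components that neither player knows. We give three rules for dropping priorities, and show that they leave only $(\log d)^{O(m)}$ possible conversations for any fixed objective of the listener.

Our protocol builds on three known ideas. Binary search over priorities goes back to Tarjan's hierarchy of strong components [20] and to the parity emptiness test of King, Kupferman and Vardi [16]. Run between two parties as it stands, it reveals $\log d$ bits per priority. Charging work to the edges that separate subproblems is used by Duan et al. [10] for bottleneck paths. Replacing a predictable message by a hash is Slepian–Wolf coding [19], here in an interactive form (cf. [7]).

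Other work considers coordination *at run time*. Finkbeiner et al. [11] derive the information that must flow between running processes. Avni et al. [4] give conventions under which agents with private parity objectives converge almost surely to a common plan when one exists. Neither work bounds the cost of agreeing on a contract beforehand.

**Outline.** Section 2 fixes notation and Section 3 states the problem and the results. Section 4 presents the bit-by-bit procedure and counts its outcomes. Section 5 turns it into a negotiation protocol. Section 6 proves the lower bounds.

## 2 Preliminaries

**Notation.** We write $[a;b]=\{a,a+1,\dots,b\}$. Logarithms are binary. For a function $r$ and a non-empty set $S$, we let $r(S)=\max_{s\in S}r(s)$.

**Game Graphs.** A game graph $G=(V,E)$ is a finite directed graph whose vertices are split into $V_0$, owned by Player 0 (she), and $V_1$, owned by Player 1 (he). Every vertex has a successor, so $n=|V|\le m=|E|$. A *play* is an infinite path. A *strategy* of Player $i$ picks a successor after every finite path that ends in $V_i$.

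**Games.** For an LTL formula $\Phi$ over $V$, let $\mathcal L(\Phi)$ be the set of plays that satisfy it. Player $i$ can enforce $\Phi$ from the vertices in $\langle\!\langle i\rangle\!\rangle\Phi$. The set $\langle\!\langle 0,1\rangle\!\rangle\Phi$ contains the vertices at which some play of $\mathcal L(\Phi)$ starts.

In a *two-objective parity game* $(G,\Phi_0,\Phi_1)$, Player $i$ has a priority function $\mathbb P_i:V\to[0;d]$, and $\Phi_i$ requires the largest $\mathbb P_i$-priority seen infinitely often to be even. The *cooperative winning region* is $W^*=\langle\!\langle 0,1\rangle\!\rangle(\Phi_0\wedge\Phi_1)$. The game is *solvable* if $W^*\ne\emptyset$. Priorities can always be renumbered to lie in $[0;n]$, so we consider only $d\le m$.

**Loops.** For $e=(u,v)$, put $p(e)=\mathbb P_0(u)$ and $q(e)=\mathbb P_1(u)$. A *loop* is the edge set of a non-empty closed walk. A loop $S$ is a *$q$-loop* if $q(S)$ is even, and it is *good* if $p(S)$ is even as well. Thus $W^*$ consists of the vertices from which a good loop is reachable.

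The union of two $q$-loops with a common vertex is a $q$-loop. Hence the maximal $q$-loops inside any edge set are vertex-disjoint. The word *connected*, used alone, ignores edge directions.

**Templates.** We use templates [1, 3] with three kinds of edges. An *unsafe* edge is never taken. A *co-live* edge is taken finitely often. A *live* edge is taken infinitely often if its source is visited infinitely often. A strategy *follows* a template if all its plays satisfy these constraints.

**Protocols.** We use the standard two-party model [17]. Both players know $G$ and $d$ and share random coins, but only Player $i$ knows $\mathbb P_i$. The *cost* of a protocol is the worst-case number of bits exchanged. Local computation is unrestricted.

## 3 Negotiating Contracts

This section recalls the contracts of [2], shows that they can be built from good loops, and states our results.

### 3.1 Assume-Guarantee Contracts

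A *contract* gives each player an assumption $\mathtt A_i$ and a guarantee $\mathtt G_i$.

**Definition 3** ([2]). A contract is *independently realizable* (iR) from $v$ if, for both $i$,
$$\mathcal L(\mathtt G_i)\subseteq\mathcal L(\mathtt A_{1-i})\quad\text{and}\quad v\in\langle\!\langle i\rangle\!\rangle\big(\mathtt G_i\wedge(\mathtt A_i\Rightarrow\Phi_i)\big).$$
A pair of specifications $(\Phi_0^\bullet,\Phi_1^\bullet)$ is *independently realizable and maximally cooperative* (iRmaC) if
$$\mathcal L(\Phi_0^\bullet\wedge\Phi_1^\bullet)=\mathcal L(\Phi_0\wedge\Phi_1)\quad\text{and}\quad\langle\!\langle 0\rangle\!\rangle\Phi_0^\bullet\cap\langle\!\langle 1\rangle\!\rangle\Phi_1^\bullet=W^*.\tag{1}$$

Under an iR-contract, the players can choose their local winning strategies separately, and the resulting play satisfies $\Phi_0\wedge\Phi_1$. In particular, no contract is iR from a vertex outside $W^*$.

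### 3.2 Contracts from Good Loops

**Proposition 4.** Let $S$ be a union of vertex-disjoint good loops, and let $W$ be the set of vertices from which $S$ is reachable. From $G$ and $S$ alone one can compute templates $\mathtt G_0,\mathtt G_1$ such that the contract with $\mathtt A_i=\mathtt G_{1-i}$ is iR from every vertex of $W$.

*Proof.* Call an edge *preferred* if it belongs to $S$ or strictly decreases the distance to the vertices of $S$. Every vertex of $W$ has a preferred outgoing edge. The template $\mathtt G_i$ constrains the edges with source in $V_i\cap W$. Those that leave $W$ are unsafe, the other non-preferred ones are co-live, and those in $S$ are live. Player $i$ follows $\mathtt G_i$ by taking the preferred edges of each vertex in rotation.

A play from $W$ that satisfies $\mathtt G_0\wedge\mathtt G_1$ stays in $W$ and eventually uses only preferred edges. It therefore ends up in one of the loops, and by liveness it takes all edges of that loop infinitely often. So it satisfies $\Phi_0\wedge\Phi_1$. Hence every strategy that follows $\mathtt G_i$ enforces $\mathtt G_i\wedge(\mathtt G_{1-i}\Rightarrow\Phi_i)$ from $W$. ∎

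### 3.3 Problem Statement and Results

**Definition 5.** A *negotiation* is a protocol after which both players output the same contract and the same set $W\subseteq V$. It is *sound* if, in every run, the contract is iR from every vertex of $W$. It is *complete with error $\varepsilon$* if, on every input, $W=W^*$ with probability at least $1-\varepsilon$. For $\varepsilon=0$ we call it *exactly complete*.

**Problem 6.** Determine the cost of sound and complete negotiation, with and without error, and the cost of computing iRmaC-specifications.

The next two theorems solve Problem 6 up to constant factors, in the worst case over graphs with at most $m$ edges.

**Theorem 7.** For every game graph with $m$ edges, every $d\in[5;m]$ and every $\varepsilon\in(0,1)$, there is a sound negotiation that is complete with error $\varepsilon$, uses $O(\log d)$ rounds, and has cost
$$O\big(m\log\log d+\log d\cdot\log(1/\varepsilon)\big).$$

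For $\varepsilon=2^{-m/\log d}$, this cost is $O(m\log\log d)$.

**Theorem 8.** For all $m\ge12$ and $d\in[5;m]$, there is a game graph with at most $m$ edges and out-degree at most two on which the following hold.

(i) Deciding solvability with error at most $1/3$ costs $\Omega(m\log\log d)$.

(ii) Deciding solvability with no error on solvable games, and error at most $1/2$ on the others, costs $\Omega(m\log d)$.

(iii) If each Player $i$ outputs a specification $\Phi_i^\bullet$, and on every input the pair is iRmaC with probability at least $1/2$, then the cost is $\Omega(m\log d)$.

A negotiation decides solvability by testing whether $W\neq\emptyset$, so (i) matches Theorem 7. Item (ii) applies to sound and exactly complete negotiation. It also bounds the expected cost of such a negotiation: stop after twice the maximal expected cost and answer "solvable".

Mutual disclosure matches (ii) and (iii). It lets both players apply Proposition 4 with $W=W^*$. Then $\Phi_i^\bullet=(\Phi_0\wedge\Phi_1)\vee(W\wedge\mathtt G_i)$ satisfies (1), where the formula $W$ says that the play starts in $W$.

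## 4 Revealing Priorities Bit by Bit

This section extends Example 2 to arbitrary graphs. Fix $G$ and $q$, and put
$$L=\lceil\log(d+1)\rceil,\qquad \ell=L^2.$$
A $q$-loop is *large* if it has more than $\ell$ edges. Let $E^*$ be the union of all large $q$-loops. Player 1 can compute it alone.

We treat large loops first. Small ones will be cheap, because the order of at most $\ell$ priorities can be sent with $O(\log L)$ bits each. Throughout, $r$ denotes a function $E\to[0;2^L-1]$, to be thought of as $p$ or an approximation of $p$.

### 4.1 Entry Times

**Definition 9.** The *$a$-components* of $r$ are the maximal large $q$-loops inside $\{e: r(e)\le a\}$. The *entry time* of an edge is
$$\sigma_r(e)=\min\{r(S): S\text{ is a large $q$-loop containing }e\},\tag{2}$$
with $\sigma_r(e)=\infty$ for $e\notin E^*$. The entry time of a vertex is the least entry time of an incident edge. An edge is *tight* for $r$ if $\sigma_r(e)=r(e)$.

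We always have $\sigma_r(e)\ge r(e)$. The $a$-components are the connected components of $\{e:\sigma_r(e)\le a\}$. Our first goal is for Player 1 to learn which edges are tight for $p$.

**Lemma 10.** Every large $q$-loop $S$ contains a tight edge. Lowering $r$ on edges that are not tight does not change $\sigma_r$.

*Proof.* An edge $f\in S$ with $r(f)=r(S)$ is tight. Hence the lowering leaves every value $r(S)$ in (2) unchanged. ∎

Write numbers with $L$ bits. Let $\lfloor a\rfloor_j$ be $a$ with all but its $j$ leading bits set to zero, and let $\lfloor\infty\rfloor_j=\infty$. A *$j$-interval* is the set of all $L$-bit numbers with given $j$ leading bits. Since truncation is monotone, (2) gives
$$\sigma_{\lfloor r\rfloor_j}=\lfloor\sigma_r\rfloor_j.\tag{3}$$

### 4.2 Cells, Bridges and Petals

**Definition 11.** Let $I=[lo;hi]$ be a $j$-interval and $C$ a $hi$-component of $r$. The set $X=\{e\in C:\sigma_r(e)\in I\}$, if non-empty, is a *$j$-cell*. Its *anchors* are the $(lo-1)$-components inside $C$, so $C$ is the disjoint union of $X$ and its anchors.

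A vertex of $C$ is *inner* if it lies in no anchor, that is, if its entry time is in $I$. The *$j$-bridges* of $X$ are the classes of the smallest equivalence on $X$ that relates any two edges with a common inner vertex. The *attachments* of a bridge are its vertices that are not inner.

A $j$-bridge $\Gamma$ is a *$j$-petal* if it has attachments, all of them lie in one anchor $K$, and $q(\Gamma)\le q(K)$.

By (3), these objects depend on $r$ only through $\lfloor r\rfloor_j$. All edges of $C$ at an inner vertex belong to the same bridge. As $C$ is connected, a bridge without attachments is therefore its whole cell.

For a cell $B$, let $B^+$ be the union of $B$ and its anchors. For a petal $B$ attached to $K$, let $B^+=B\cup K$. The next lemma shows that cells and petals can be handled in isolation.

**Lemma 12.** Let $B$ be a $j$-cell or a $j$-petal of $r$, with interval $[lo;hi]$.

(i) Let $r'$ arise from $r$ by lowering some values on $B$ from $[lo;hi]$ to $lo$. Then $\sigma_{r'}(e)=\sigma_r(e)$ for all $e\notin B$.

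(ii) For $e\in B$ and $a\in[lo;hi]$, we have $\sigma_r(e)\le a$ if and only if $e$ lies in a large $q$-loop inside $\{f\in B^+: r(f)\le a\}$.

*Proof.* Let $C$ be the $hi$-component that contains $B$. Every large $q$-loop $S$ with $r(S)\le hi$ that meets $B$ lies in $C$.

Suppose first that $B$ is a petal attached to $K$, and that such an $S$ has edges both in $B$ and outside $B$. A closed walk with edge set $S$ can switch between $B$ and $C\setminus B$ only at attachments, and these lie in $K$. Hence
$$S_{\rm in}=(S\cap B)\cup K\quad\text{and}\quad S_{\rm out}=(S\setminus B)\cup K$$
are loops. Since $q(B)\le q(K)$, we have $q(S_{\rm in})=q(K)$ and $q(S_{\rm out})=\max\{q(S),q(K)\}$. So both are large $q$-loops. Also $r(K)<lo$.

(i) Clearly $\sigma_{r'}\le\sigma_r$. Let $S$ be a large $q$-loop through $e\notin B$, and put $a=r'(S)$. We show $\sigma_r(e)\le a$. This is clear if $r(S)=a$. Otherwise $S$ meets $B$ and $lo\le a<r(S)\le hi$, so $S\subseteq C$. If $B$ is a cell, then $e$ lies in an anchor and $\sigma_r(e)<lo$. If $B$ is a petal, then $e\in S_{\rm out}$ and $r(S_{\rm out})\le a$.

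(ii) The "if" direction is immediate. Conversely, let $S$ be a large $q$-loop through $e$ with $r(S)\le a$. If $B$ is a cell or $S\subseteq B$, then $S\subseteq B^+$. Otherwise use $S_{\rm in}$. ∎

### 4.3 The Procedure REVEAL

Algorithm 1 maintains a set $A$ of *active* edges, whose priorities are still being revealed. Player 1 treats every bit that he has not received as zero.

> **Algorithm 1:** REVEAL
>
> 1. Set $r_0\equiv0$. Player 1 announces $A=A_0=E^*$.
> 2. For $j=1,\dots,L$:
>    - Player 0 sends bit $j$ of $p(e)$ for every $e\in A_{j-1}$.
>    - Player 1 sets $r_j=\lfloor p\rfloor_j$ on $A_{j-1}$ and $r_j=r_{j-1}$ elsewhere.
>    - He removes from $A$, in this order:
>      - **(R1)** every edge $e$ with $r_j(e)<\sigma_{r_j}(e)$;
>      - **(R2)** the set $B\cap A$, for every $j$-petal $B$ of $r_j$ with $|B\cap A|\le\ell$;
>      - **(R3)** the set $B\cap A$, for every $j$-cell $B$ of $r_j$ with $|B\cap A|\le\ell$.
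>    - He announces the remaining set $A_j=A$.

A non-empty set $B\cap A$ removed by (R2) or (R3) is a *block*. We call $r_L$ the *outcome*. Since $r_j=\lfloor r_L\rfloor_j$, the outcome and $q$ determine the whole run. For every $j\in[0;L]$,
$$\text{every $j$-cell that meets $A_j$ contains more than $\ell$ edges of $A_j$.}\tag{4}$$
For $j\ge1$ this is due to (R3). For $j=0$ it holds because the $0$-cells are large $q$-loops.

**Proposition 13.** Edges outside $E^*$ and edges removed by (R1) are not tight for $p$. Edges in $A_L$ are tight for $p$. The tight edges of a block are determined by $q$, by $r_L$, and by the order, with ties, of the values of $p$ on that block.

*Proof.* We follow the run, treating (R1) as one step and the removal of each block as one step. Let $h$ equal $p$ on the current set $A$ and $r_L$ elsewhere. We maintain the invariant
$$\sigma_h(e)=\sigma_p(e)\quad\text{for all }e\in A.$$
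It holds initially, since entry times depend only on the values on $E^*$. Throughout the removals of iteration $j$ we have $\lfloor h\rfloor_j=r_j$. So $h$ has the same $j$-cells and $j$-petals as $r_j$.

By (3), an edge removed by (R1) satisfies $h(e)<\sigma_h(e)$. It is not tight for $h$, and by the invariant it is not tight for $p$. Removing these edges lowers $h$ on them, which preserves the invariant by Lemma 10.

After (R1), the values $h(e)$ and $\sigma_h(e)$ lie in the same $j$-interval for every $e\in A$. Consider the removal of a block $Y=B\cap A$, where $B$ has interval $[lo;hi]$. It lowers $h$ on $Y$ from $[lo;hi]$ to $lo$. By Lemma 12(i), the invariant is preserved.

Just before this removal, every $f\in B^+\setminus Y$ has $h(f)\le lo$. Indeed, anchor edges have $h(f)<lo$, and edges of $B\setminus A$ have $h(f)=r_j(f)\le\sigma_{r_j}(f)=lo$. By the invariant and Lemma 12(ii), an edge $e\in Y$ is therefore tight for $p$ if and only if it lies in a large $q$-loop inside
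$$(B^+\setminus Y)\cup\{f\in Y:p(f)\le p(e)\}.$$
This condition depends only on the stated data.

At the end $h=r_L$. Every $e\in A_L$ survived the last application of (R1), so $\sigma_p(e)=\sigma_h(e)=h(e)=p(e)$. ∎

### 4.4 Counting the Outcomes

REVEAL may send $mL$ bits. We now show that Player 1 can predict almost all of them. We first summarize how the edges fit together, without listing their entry times.

Write $\sigma=\sigma_{r_L}$. For $e\in E^*$ and an endpoint $v$ of $e$, let $\delta(e,v)$ be the first bit position at which $\sigma(e)$ and $\sigma(v)$ differ, or $L+1$ if they are equal.

**Lemma 14.** From $q$ and $r_L$ one can compute a *sketch* of $O(m\log L)$ bits which, together with $G$ alone, determines:

(a) the set $E^*$, the table $\delta$, and all $j$-bridges and their attachments for every $j$;

(b) for every $a\in[0;2^L-1]$, an equivalence $\sim_a$ on $V$ such that two vertices with entry times at most $a$ are equivalent exactly when they lie in the same $a$-component.

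Moreover, there is a set $M$ of at most $m/\ell$ edges with the following property. If $a\le a'$ and an $a'$-component $C$ contains $s$ different $a$-components, then at least $s-1$ edges $e\in M\cap C$ satisfy $a<\sigma(e)\le a'$.

*Proof.* Store $E^*$ and $\delta$, using $O(m\log L)$ bits. An endpoint $v$ of $e$ is inner in the $j$-cell of $e$ exactly when $\delta(e,v)>j$. Two edges for which this holds at the same vertex lie in the same $j$-cell. This gives (a).

For (b), run Kruskal's algorithm on $E^*$ with weights $\sigma$, ignoring directions, and let $F$ be the resulting forest. Call a tree that exists at some moment of this run *heavy* if it contains all vertices of some large $q$-loop. Let $M$ consist of the edges of $F$ that joined two heavy trees when they were inserted.

The inclusion-minimal heavy trees are vertex-disjoint, and each spans more than $\ell$ edges of $G$. So there are at most $m/\ell$ of them. The number of heavy trees increases only when a minimal one appears, and each edge of $M$ decreases it by one. Hence $|M|\le m/\ell$.

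Once all weights up to $a$ have been processed, each $a$-component is spanned by its own heavy tree. Joining $s$ such trees takes at least $s-1$ edges of $M$. This proves the last claim of the lemma.

Store $F$, $M$ and the values of $\sigma$ on $M$, using $O(m)$ bits. Let $u\sim_a v$ if $u$ and $v$ are connected in $F\setminus\{e\in M:\sigma(e)>a\}$. Vertices of one $a$-component are equivalent. Suppose that $u$ and $v$ lie in different $a$-components and are connected in $F$. The edge inserted last on the path between them has weight above $a$, and it joined the two trees containing these components. It thus belongs to $M$, and $u\not\sim_a v$. ∎

We can now prove the key property of REVEAL.

**Theorem 15.** There is an absolute constant $c$ such that, for fixed $G$ and $q$, REVEAL has at most $2^{cm\log L}$ outcomes as $p$ varies.

*Proof.* We describe $r_L$ with $O(m\log L)$ bits to a decoder who knows $G$ and $q$. The description contains the sketch. For each edge of $E^*$, it also contains the iteration in which the edge was removed, if any, and the last bit sent for it. Finally, it contains some *extra bits*, listed in the order in which the decoder needs them.

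Suppose the decoder has found $r_{j-1}$, and hence the $(j-1)$-cells with their anchors and bridges. To find $r_j$, it only lacks bit $j$ of $p(e)$ for $e\in A_j$. Let $\beta(\cdot)$ denote bit $j$ of $\sigma(\cdot)$. As $e$ survived (R1), the missing bit equals $\beta(e)$.

Let $\Gamma$ be the $(j-1)$-bridge of $e$. Let $X$ be its cell, with interval $[lo;hi]$ and $hi$-component $C$. Let $mid$ be the largest element of the lower half of $[lo;hi]$.

Consider the pairs $(f,v)$ in which $f\in\Gamma$ and $v$ is an inner endpoint of $f$. Call such a pair *broken* if $\delta(f,v)=j$. Since $\sigma(v)\le\sigma(f)$, a broken pair has $\beta(v)=0$ and $\beta(f)=1$. Every other pair has $\beta(v)=\beta(f)$. By the definition of a bridge, the pairs connect all edges and inner vertices of $\Gamma$. The decoder can recognize which of the following cases applies.

*Case 1: some pair is broken.* This pair fixes one value of $\beta$. The table $\delta$ then determines $\beta$ on all of $\Gamma$.

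*Case 2: no pair is broken and $|\Gamma\cap A_{j-1}|>\ell$.* Then $\beta$ is constant on $\Gamma$, and one extra bit gives its value. There are at most $m/\ell$ such bridges.

*Case 3: no pair is broken and $|\Gamma\cap A_{j-1}|\le\ell$.* Again $\beta$ is constant on $\Gamma$. By (4) we have $\Gamma\ne X$, so $\Gamma$ has attachments. We claim that $\beta=0$ on $\Gamma$ if and only if
$$\text{all attachments of $\Gamma$ lie in one $mid$-component $K$, and }q(\Gamma)\le q(K).\tag{5}$$

If $\beta=0$, then $\Gamma$ is a connected set of edges with entry times at most $mid$. It lies inside one $mid$-component, and (5) follows.

Suppose instead that $\beta=1$ and (5) holds. As no pair is broken, $\Gamma$ is also a $j$-bridge, with the same attachments. Its $j$-cell has interval $[mid+1;hi]$ and has $K$ as an anchor. So $\Gamma$ is a $j$-petal with at most $\ell$ active edges, and (R2) leaves none of them active. This contradicts $e\in A_j$ and proves the claim.

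The attachments have entry times below $lo$, so the decoder can test the first part of (5) with $\sim_{mid}$. For the second part we supply $q(K)$ as $L$ extra bits, once for each pair $(X,K)$ that occurs. The decoder recognizes repeated pairs by $\sim_{mid}$.

By Lemma 14, $C$ contains at most $1+|M\cap X|$ different $mid$-components. The $(j-1)$-cells are disjoint, and by (4) at most $m/\ell$ of them meet $A_{j-1}$. So at most $m/\ell+|M|\le2m/\ell$ pairs $(X,K)$ occur in iteration $j$.

Over all iterations, there are at most $L\,(m/\ell+2mL/\ell)\le3m$ extra bits. ∎

## 5 Negotiation via Hashing

This section proves Theorem 7. We first compress REVEAL and then use its outcome to find good loops.

### 5.1 Simulating REVEAL

**Lemma 16.** REVEAL can be simulated in $O(L)$ rounds, with $O(m\log L+L\log(1/\varepsilon))$ bits and failure probability at most $\varepsilon$.

*Proof.* Player 1 sends $A_0$ with $m$ bits. He announces $A_j$ by giving the size $k_j$ of $A_{j-1}\setminus A_j$ and the index of this set among the $k_j$-subsets of $E$. From $\binom mk L^{-k}\le(1+1/L)^m$ we get $\log\binom mk\le k\log L+2m/L$. As $\sum_jk_j\le m$, the announcements take $O(m\log L+L\log m)=O(m\log L)$ bits.

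For the messages of Player 0, let $N(r_j)$ be the number of outcomes whose truncation to $j$ bits is $r_j$. In iteration $j$, Player 1 lists the possible messages in order of decreasing $N(r_j)$. The true message has position $\rho_j\le N(r_{j-1})/N(r_j)$ in this list. By Theorem 15,
$$\sum_j\log\rho_j\le cm\log L.$$

Put $t=\lceil cm(\log L)/L\rceil$ and $s=\lceil\log(2L/\varepsilon)\rceil$. Player 0 sends parities of fresh, publicly chosen random subsets of her message, in batches of $t+s$ bits. After batch $k$, Player 1 looks among the first $2^{kt}$ candidates for one that matches all parities. If he finds one, he accepts it. He reports with one bit whether he has accepted.

A fixed wrong candidate matches $k$ batches with probability $2^{-k(t+s)}$. If all earlier iterations were correct, iteration $j$ thus fails with probability at most $\sum_{k\ge1}2^{-ks}\le\varepsilon/L$. Without failure, it needs at most $1+(\log\rho_j)/t$ batches, which gives at most $2L$ batches in total. The players abort if this number is exceeded. The batches and reports take at most $2L(t+s+1)$ bits. ∎

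### 5.2 Finding Good Loops

Call $e$ a *top edge* if some $q$-loop $S$ through $e$, of any size, has $p(S)=p(e)$. A strongly connected component of $G$ contains a good loop exactly when it contains a top edge $e$ with $p(e)$ even. The negotiation has five steps. We justify Steps 2–4 assuming that Step 1 succeeds.

**Step 1 (outcome).** The players simulate REVEAL by Lemma 16. Player 1 learns $r_L$, and both learn all sets $A_j$.

**Step 2 (tight edges).** Player 1 sends the sketch and, for each removed edge, the rule that removed it. This tells Player 0 the blocks:

- Two edges removed by (R2) in iteration $j$ share a block exactly when they share a $j$-bridge.
- Two edges removed by (R3) in iteration $j$ share a block exactly when their $p$-values lie in the same $j$-interval $[lo;hi]$ and their sources are $\sim_{hi}$-equivalent.

For each edge of a block, she sends the rank of its $p$-value among the distinct values in that block. By Proposition 13, Player 1 now knows the set $T$ of edges that are tight for $p$.

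**Step 3 (top edges).** Player 1 sends the union of the maximal $q$-loops inside $E\setminus T$. These loops are the connected components of the union, and by Lemma 10 each has at most $\ell$ edges. Player 0 sends the ranks of the $p$-values within each of them.

Player 1 can now find all top edges. Every edge of $T$ is one. Let $e\notin T$ be a top edge, witnessed by $S$. If $S$ contained some $f\in T$, there would be a large $q$-loop $S'$ through $f$ with $p(S')=p(f)\le p(e)$. Then $S\cup S'$ would make $e$ tight. So $S$ lies in a maximal $q$-loop inside $E\setminus T$, on which Player 1 knows the order of $p$. He sends the set of top edges.

**Step 4 (good loops).** In each strongly connected component $U$ of $G$ that has a top edge of even $p$-value, Player 0 picks one such edge $e_U$. She sends the set of picked edges and the union of the edge sets $\{f\in U:p(f)\le p(e_U)\}$. Inside each of these sets, Player 1 takes the maximal $q$-loop through $e_U$. It exists and is good. He sends the union $S$ of these loops.

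**Step 5 (contract).** Each Player $i$ checks, and reports with one bit, that every connected component of $S$ is a loop whose largest $\mathbb P_i$-priority is even. If a check fails, or an earlier step could not be carried out, they set $S=\emptyset$. They output the contract and the set $W$ of Proposition 4.

### 5.3 Properties of the Negotiation

The following three properties prove Theorem 7.

**Soundness.** After Step 5, $S$ is a union of vertex-disjoint good loops, whether or not Step 1 succeeded. By Proposition 4, the contract is iR from every vertex of $W$.

**Completeness.** With probability at least $1-\varepsilon$, Step 1 succeeds. Then $S$ contains a good loop in every strongly connected component that has one. A vertex can therefore reach $S$ exactly when it can reach a good loop, so $W=W^*$.

**Cost.** Steps 2–5 take a constant number of rounds. They send one sketch, at most two ranks of $\lceil\log\ell\rceil$ bits per edge, and $O(m)$ further bits. Adding Lemma 16 and using $L=\Theta(\log d)$ gives the stated bounds. ∎

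**Remark 17.** For any distribution of objectives, the Shannon information that either player gains about the other's objective is at most the cost. In Example 1 with $D\le k$ and uniformly random $x$, the manufacturer thus learns $O(k\log\log D)$ of the operator's $k\log D$ bits.

Two questions remain open. First, all local steps take polynomial time except the decoding in Lemma 16, and we do not know whether this step can be made efficient. Second, for dense graphs, we do not know whether $O(n\log\log d)$ bits suffice.

## 6 Lower Bounds

This section proves Theorem 8 on the graph of Example 1. Let $k=\lfloor m/6\rfloor$, and let $D=2^b$ be the largest power of two that is at most $\min\{k,(d-1)/2\}$. Then $b\ge1$ and $b=\Theta(\log d)$.

Take a directed cycle of $k+D$ vertices owned by Player 1. For each of its edges $(w,w')$, add a *siding* $w\to z\to w'$ through a new vertex $z$ owned by Player 0. The graph is strongly connected and has $3(k+D)\le m$ edges. Name the new vertices $u_1,\dots,u_k,c_1,\dots,c_D$. Cycle vertices have priority $1$ for both players. For $x,y\in[1;D]^k$, put
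$$\mathbb P_0(u_i)=2x_i,\quad\mathbb P_0(c_t)=2t+1,\qquad\mathbb P_1(u_i)=2y_i-1,\quad\mathbb P_1(c_t)=2t.$$

**Lemma 18.** This game is solvable if and only if $x_i>y_i$ for some $i$.

*Proof.* If $x_i>y_i$, the cycle together with the sidings through $u_i$ and $c_{y_i}$ is a good loop. Conversely, in a good loop the maximum of $\mathbb P_0$ is attained at some $u_i$, and the maximum of $\mathbb P_1$ at some $c_t$. Then $2t+1<2x_i$ and $2y_i-1<2t$, so $y_i\le t<x_i$. ∎

### 6.1 Exact Completeness and Maximal Cooperation

*Proof of Theorem 8(ii).* This is a fooling-set argument [17]. The $D^k$ inputs $(x,x)$ are unsolvable. Fix the coins so that the protocol answers "unsolvable" on at least half of them and on no solvable input.

Suppose that two of these rejected inputs, $(x,x)$ and $(x',x')$, have the same transcript. Then $(x,x')$ and $(x',x)$ have this transcript too. By Lemma 18 one of them is solvable, a contradiction. So there are at least $D^k/2$ transcripts, and the cost is $\Omega(kb)=\Omega(m\log d)$. ∎

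*Proof of Theorem 8(iii).* Keep $\mathbb P_0$ and let $\mathbb P_1\equiv0$. The cycle with the siding through $u_1$ is a good loop, so $W^*=V$.

Let $(\Phi_0^\bullet,\Phi_1^\bullet)$ be iRmaC. By (1), Player 0 can enforce $\Phi_0^\bullet$ from every vertex. She has no choices in this graph, so every play satisfies $\Phi_0^\bullet$. By (1) again,
$$\mathcal L(\Phi_1^\bullet)=\mathcal L(\Phi_0).$$
Thus the specification output by Player 1 is equivalent to the objective of Player 0.

A play whose recurring sidings are exactly those through $u_i$ and $c_t$ satisfies $\Phi_0$ if and only if $x_i>t$. So the output of Player 1 determines $x$. For some choice of the coins, he recovers at least half of the $D^k$ vectors $x$ from the transcript. The cost is therefore at least $kb-1=\Omega(m\log d)$. ∎

### 6.2 Bounded Error

By Lemma 18, it remains to bound the cost of a disjunction of $k$ comparisons of $b$-bit numbers. The ingredients are known: direct sums for information [5, 6, 13], and information bounds for comparison and for the augmented index problem [8, 9, 14]. We include a short proof that covers all $k$ and $b$. Below, $H$ denotes entropy and $I$ mutual information.

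*Proof of Theorem 8(i).* Inputs in $\{1,2\}^k$ encode set disjointness on $k$ elements, which costs $\Omega(k)$ with bounded error [15]. A constant number of repetitions reduces the error to $1/8$. It thus suffices to show that a protocol with error $1/8$, whose transcript includes the answer, has cost
$$\kappa\ge k(\log b-6)/14.\tag{6}$$

*One coordinate.* Identify $[1;D]$ with $\{0,1\}^b$ in lexicographic order. For $\alpha\in\{0,1\}$, define a distribution $\mu_\alpha$ as follows. Choose $J\in[1;b]$ uniformly, choose $X\in\{0,1\}^b$ uniformly subject to $X_J=\alpha$, and let $Y=(J,X_{<J})$. Player 0 holds $X$. Player 1 holds $Y$ and uses the number $X_{<J}01\cdots1$. Then $X$ exceeds his number exactly when $\alpha=1$.

Given one pair $(X,Y)$, the players place it in a public, uniformly random coordinate $i$, and fill the other coordinates with independent samples $(X^h,Y^h)$ from $\mu_0$. They draw $X^{<i}$ and $Y^{>i}$ publicly. Each player draws their own remaining entries privately from the conditional distributions. Running the protocol then yields $\alpha$ with probability at least $7/8$.

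Let $\Xi$ be the transcript, and let $\Pi$ consist of $\Xi$ and all public randomness. Under $\mu_0$, conditioning implicitly on the protocol's own coins,
$$I(X;\Pi\mid Y)=\frac1k\sum_i I(X^i;\Xi\mid X^{<i},Y^{\ge i})\le\frac1k\sum_i I(X^i;\Xi\mid X^{<i},Y^{1},\dots,Y^k)\le\frac\kappa k.$$
The first inequality holds because $Y^{<i}$ is independent of $X^i$ given $X^{<i}$ and $Y^{\ge i}$. The second is the chain rule. Symmetrically, $I(Y;\Pi\mid X)\le\kappa/k$.

*Skewed positions.* As in every protocol, the probability of $\Pi=\pi$ on input $(x,y)$ factors as $f_\pi(x)g_\pi(y)$. For a prefix $z$, let $F_\pi(z)$ be the average of $f_\pi$ over the extensions of $z$. Call position $j$ *skewed* if
$$3F_\Pi(X_{<j}1)<F_\Pi(X_{<j}0).$$
Let $\mathcal S$ be the event that $J$ is skewed, and let $\nu$ be the number of skewed positions after $J$.

The law of $Y$ is the same under $\mu_0$ and $\mu_1$, and
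$$\Pr\nolimits_{\mu_\alpha}[Y=(j,z),\,\Pi=\pi]=\Pr[Y=(j,z)]\;g_\pi(j,z)\,F_\pi(z\alpha).$$
Hence $\Pr_{\mu_0}[\neg\mathcal S\text{ and answer }0]\le3\Pr_{\mu_1}[\text{answer }0]\le3/8$. As the answer under $\mu_0$ is $1$ with probability at most $1/8$, we get $\Pr_{\mu_0}[\mathcal S]\ge1/2$. From now on we work under $\mu_0$.

*What Player 1 learns.* Given $Y$, the bits after position $J$ are uniform. Given $Y$, $\Pi$ and $X_{<j}$, where $j>J$, the odds that $X_j=1$ are $F_\Pi(X_{<j}1):F_\Pi(X_{<j}0)$. At a skewed position, this bit equals $1$ with probability below $1/4$, so its entropy is below $5/6$. By the chain rule,
$$I(X;\Pi\mid Y)\ge\mathbb E[\nu]/6.$$

*What Player 0 learns.* We have $H(J\mid X)=H(J)+H(X\mid J)-H(X)\ge\log b-1$. On the event $\mathcal S$, the position $J$ is determined by $X$, $\Pi$ and $\nu$. Unary coding gives $H(\nu)\le\mathbb E[\nu]+1$. Spending one more bit on the indicator of $\mathcal S$, we obtain $H(J\mid X,\Pi)\le2+\mathbb E[\nu]+\frac12\log b$. Therefore
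$$I(Y;\Pi\mid X)\ge\tfrac12\log b-\mathbb E[\nu]-3.$$

Together these bounds give $7\kappa/k\ge6\,I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\ge\frac12\log b-3$, which is (6). ∎
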